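# Unpredictable Return Times Cost at Most a Constant Factor on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot patrols a connected undirected graph with integer travel times while an intruder watches one node. The robot has internal memory and may pause or turn around anywhere. Suppose that some patrol leaves each node $i$ unvisited for $u$ consecutive steps with probability at most $(1-\lambda_i)^u$. We construct a lifted Markov chain that visits $i$ at every step with probability at least $\alpha\lambda_i$, whatever has been observed at $i$. The factor $\alpha$ is at least a universal constant. It tends to one as $D\max_i\lambda_i\to0$, where $D$ is the diameter.

If the robot can also pass or wait at a node without inspecting it or being seen, then all return times can be made exactly geometric, and so have the maximum entropy for their means. For uniform visit frequencies, the common mean can be $L+O(D\log(L/D))$, where $L$ is the length of a shortest tour. As an application, we compute in pseudopolynomial time one patrol whose worst-node weighted capture probability against a patient local observer is within a constant factor of optimal for every attack duration. We also show that the constant-factor guarantee on the rates fails for directed graphs and for chains without memory.

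## I. Introduction

*Problem description and motivation:* An intruder who records the visits of a robot to one location can wait until the next visit is unlikely to come soon. The record is useless if the visits are independent from step to step, that is, if the return times are independent and geometric. A robot that can reach every node in one step achieves this by drawing its positions independently. A robot that has to travel must cover distant nodes efficiently while remaining liable to reappear, at any moment, at any node it has left. We determine, up to a constant factor, what the second requirement costs.

*Literature review:* Duan, George and Bullo [1] introduced the return time entropy. They bounded it by the entropy of geometric return times, and attained the bound on the complete graph with unit travel times. On other graphs they optimized numerically, used the result as a heuristic against an intruder who observes return times, and asked for a design aimed directly at that intruder; see also [2]. John *et al.* [3] proposed lifted chains for patrolling, showed that an optimal lifting does not decrease the return time entropy, and optimized liftings numerically. Other computational approaches to observing intruders, including random delays, appear in [4]–[6].

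The same intruder appears in the uniformed patroller game of Alpern and Katsikas [7], which adds observation to the game of [8]. They analyze Markovian patrols on stars and on certain small networks. Lin [9] showed that observation does not help the intruder when a stream of patrollers can be dispatched around a perimeter, and that the optimal stream becomes Poisson for short attacks. In that model successive visits are made by different patrollers. Deterministic schedules on general graphs [10] control the gaps between visits, but are predictable. We know of no earlier constant-factor guarantee against a local observer for general undirected graphs and all attack durations.

Several tools are borrowed. Storing a direction of motion comes from the literature on lifting [11], [12]. Stationary schedules, and the convexity used in Theorem 12, appear in [13]. Thinning by a conditional intensity is classical [14]. Interleaving i.i.d. sequences under an exclusion rule is also the subject of avoidance couplings [15].

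*Contributions:* First, we show that an exponential bound on the gaps between visits can be converted into a lower bound on the conditional visit probability at every step. The loss is at most a universal constant, and it vanishes when the diameter is small compared with the desired revisit times. Second, when unobserved passage is allowed, we obtain exactly geometric return times for arbitrary visit frequencies. For uniform frequencies their mean exceeds the tour length by at most $O(D\log(L/D))$. Third, we determine the optimal worst-node capture probability within a constant factor, and asymptotically for short attacks on graphs of small diameter.

Our patrols use memory, so they do not solve the optimization over first-order chains posed in [1]. Proposition 14 shows that such chains cannot give these guarantees. The constants are large and have not been optimized.

*Paper organization:* Section II gives the model and the main theorems. Sections III, IV and V each present one construction. Section VI treats the intruder, and Section VII concludes.

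### Notation and useful lemmas

Logarithms are natural, and constants in $O(\cdot)$ are universal. The letters $\kappa$ and $\theta$ are defined anew in each construction. Let $N(k,j)$ be the Narayana number, which counts Dyck paths with $2k$ steps and $j$ peaks.

**Lemma 1** (Narayana polynomials are moments [16, Lemma 3.1]). *For $0<r\le1$, the numbers $m_0=1$ and $m_k=\sum_{j=1}^kN(k,j)r^{j-1}$ are the moments of a probability measure on $[(1-\sqrt r)^2,(1+\sqrt r)^2]$. In particular, $m_{k+1}\le(1+\sqrt r)^2m_k$.*

**Lemma 2** (Orienteering [17]). *Given an undirected graph with edge lengths, nonnegative node prizes, a starting node and a length budget, the walk that collects the largest total prize from distinct nodes can be approximated within a factor $4$ in polynomial time.*

**Lemma 3** (Maximum entropy; see [1, Lemma 3]). *Let $\mathsf h(r)=-r\log r-(1-r)\log(1-r)$. A positive integer random variable with mean at most $1/r$ has entropy at most $\mathsf h(r)/r$. The geometric law with mean $1/r$ attains this bound.*

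## II. Problem formulation

### A. Patrols

Let $\mathcal G$ be a connected undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with positive integer travel times. Let $d_{ij}$ be the shortest travel time from $i$ to $j$, and let $D=\max d_{ij}$. Let $L$ be the length of a shortest closed walk through all nodes, so that $2D\le L\le nD$. We discard edges longer than $D$. The *subdivided graph* replaces each edge of length $w$ by a path of $w$ unit edges.

**Definition 4** (Patrols). A *patrol* is a stationary process $(X_t)_{t\in\mathbb Z}$ with values in $V\cup\{*\}$ such that $X_s=i$, $X_t=j$ and $s<t$ imply $t-s\ge d_{ij}$. The event $X_t=i$ is a *visit* to $i$. The patrol is *overt* if there is a walk $(z_t)$ on the subdivided graph, with pauses allowed, such that $X_t=i$ exactly when $z_t=i$.

In a general patrol the robot may pass or wait at a node without inspecting it or being seen. In an overt patrol every presence at a node is a visit. With unit travel times and self-loops, an overt patrol is simply a stationary random walk on $\mathcal G$, possibly with memory.

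Every irreducible chain of [1] on $\mathcal G$, run in steady state, is a patrol. A patrol is generated by a *lifted chain* if $X_t$ is a function of the state of a stationary Markov chain on a countable set.

Let $\mathcal F^i_t$ be the $\sigma$-field generated by the visits to $i$ up to time $t$.

**Definition 5** (Three guarantees). Given $\lambda\in(0,1]^n$, a patrol

1. *covers at rates $\lambda$* if $\mathbb P(X_1\ne i,\dots,X_u\ne i)\le(1-\lambda_i)^u$ for all $i$ and $u$;
2. *guards at rates $\lambda$* if $\mathbb P(X_t=i\mid\mathcal F^i_{t-1})\ge\lambda_i$ almost surely for all $i$;
3. is *Bernoulli with rates $\lambda$* if, for each $i$, the events $\{X_t=i\}$, $t\in\mathbb Z$, are independent and have probability $\lambda_i$.

Each property implies the preceding one. Covering requires no unpredictability. For example, a shortest tour repeated with a uniformly random phase covers every node at rate $1/L$.

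### B. Return time entropy

Suppose that $\mathbb P(X_0=i)=\rho\pi_i$, where $\pi>0$ is the probability vector of visit frequencies. Let $T_{ii}$ be the return time given $X_0=i$. Kac's formula and Lemma 3 give

$$\mathbb J=\sum_i\pi_i\mathbb H(T_{ii})\le\frac1\rho\sum_i\mathsf h(\rho\pi_i).\tag{1}$$

For $\rho=1$ this is the bound of [1]. Every Bernoulli patrol attains (1), so the question is how fast such a patrol can be.

**Problem 1** (The cost of unpredictability). Given rates at which $\mathcal G$ can be covered, find overt guarding patrols and Bernoulli patrols with rates as close to them as possible.

### C. Main results

Given $\pi$, let $\rho^*$ be the largest $\rho$ such that some patrol covers at rates $\rho\pi$. The maximum exists because the set of laws of patrols is weakly compact. Put $\Lambda^*=\rho^*\pi_{\max}$. The repeated tour shows that $\Lambda^*\ge1/L$.

**Theorem 6** (From covering to guarding). *There is a universal constant $C$ with the following property. Suppose that some patrol on the undirected graph $\mathcal G$ covers at rates $\lambda$. Put $\Lambda=\max_i\lambda_i$ and*

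$$\alpha=\max\{10^{-6},\,1-C(\Lambda D)^{1/4}\}.$$

*(i) There is an overt patrol, generated by a lifted chain, that guards at rates $\alpha\lambda$.*

*(ii) There is a Bernoulli patrol, not necessarily overt, with rates $\alpha\lambda$.*

*(iii) Given rational $\pi>0$, one can compute the parameters of a lifted chain whose overt patrol guards at rates $10^{-7}\rho^*\pi$. The running time is polynomial in $n$, $D$ and the bit length of $\pi$.*

**Theorem 7** (Geometric return times at nearly the tour length). *On $\mathcal G$ there is a Bernoulli patrol, not necessarily overt, in which all nodes have the same mean return time, and this mean is at most*

$$L+O\big(D\log(L/D)\big).$$

Both proofs use the following lemma.

**Lemma 8** (Return times and thinning).

*(i) Consider a lifted chain that almost surely visits $i$ at some negative time. Suppose that, from every state that is a visit to $i$, the time $T$ until the next visit satisfies*

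$$\mathbb P(T=t)\ge\lambda_i\,\mathbb P(T\ge t)\quad\text{for all }t\ge1.\tag{2}$$

*Then its patrol guards $i$ at rate $\lambda_i$.*

*(ii) If a patrol guards at rates $\lambda$, then randomly deleting some visits gives a Bernoulli patrol with rates $\lambda$.*

*Proof.* Regarding (i), condition on the time of the last visit before $t$ and on the history of the chain up to that visit. By (2), the conditional probability of a visit at $t$ is at least $\lambda_i$. This information includes $\mathcal F^i_{t-1}$.

Regarding (ii), let $(\xi_t)$ be i.i.d. uniform on $[0,1]$ and independent of $X$. Keep a visit to $i$ at time $t$ if $\xi_t\le\lambda_i/\mathbb P(X_t=i\mid\mathcal F^i_{t-1})$. The result is a patrol. Given $\mathcal F^i_{t-1}$ and $(\xi_s)_{s<t}$, which determine the earlier kept visits to $i$, a kept visit occurs at $t$ with probability exactly $\lambda_i$. ∎

Thus Theorem 6(ii) follows from Theorem 6(i). Inequality (2) is preserved by averaging, so for each $t$ we may prove it under additional conditioning.

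## III. Guarding with a constant loss

The robot makes random excursions from a depot and occasionally reverses. Reversals supply the short return times, and new excursions supply the long ones.

### A. The excursion chain

Fix a depot $o\in V$ and $\Lambda\in(0,1]$. Set

$$d_i=d_{oi},\qquad B=\lceil1/\Lambda\rceil,\qquad\kappa=\Lambda/16,\qquad\theta=1-4\kappa.$$

Then $\theta^B\ge(3/4)^2>1/2$.

A *route* is a walk $\gamma(0),\gamma(1),\dots$ in the subdivided graph. It follows a shortest path from $o$ to some node, continues with a walk of length at most $B$ called its *sweep*, and then stands still forever. Let $\nu$ be a distribution on routes, and let $p_i>0$ be the probability that the sweep contains $i$.

The state of the chain consists of a route $\gamma$, a height $x\in\mathbb Z_{\ge0}$ and the last direction of motion. The robot is at $\gamma(x)$. One *move* is defined as follows.

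- At $x\ge1$ the height changes by one. An upward direction is first reversed with probability $4\kappa$, and a downward direction with probability $\kappa$.
- At $x=0$, with probability $\kappa/8$ the height rises to $1$ on the same route. With probability $\kappa/8$ it rises to $1$ on a new route drawn from $\nu$. Otherwise it remains $0$.

At each time step the chain makes a move with probability $1/2$ and otherwise keeps its state.

**Lemma 9** (Rates of the excursion chain). *The excursion chain is positive recurrent, and its overt patrol guards each node $i$ at rate $\Lambda p_i\theta^{2d_i}/50000$.*

*Proof.* Until the last part of the proof, time is counted in moves.

*Excursions.* Let $S$ be the time needed to return to a given height when the first move is upward. Upward runs have mean $1/(4\kappa)$ and downward runs have mean $1/\kappa$, so $S<\infty$ almost surely. Put $q=(1-4\kappa)(1-\kappa)$ and $r=4\kappa^2/q$. Counting excursions by their peaks gives $\mathbb P(S=2k+2)=4\kappa q^km_k$ for $k\ge0$. Since $\sqrt q+2\kappa\le1-\kappa/2$, Lemma 1 yields

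$$\mathbb P(S=2k+2)\le(1-\kappa/2)^2\,\mathbb P(S=2k),\qquad k\ge1.$$

Consequently,

$$\mathbb P(S\in\{t,t+1\})\ge\tfrac\kappa2\,\mathbb P(S\ge t),\qquad\mathbb P(S>k)\le(1-\kappa/2)^{k-1}.\tag{3}$$

There are finitely many routes, so the chain is positive recurrent.

Fix $i$, and put $K=d_i+2B$ and $h=\kappa p_i\theta^{2K}/16$. Call a height $x$ *marked* if $\gamma(x)=i$. Every marked height up to the end of the sweep is at most $K$, because a sweep containing $i$ starts within $d_i+B$ of $o$.

Start at $i$ and condition on a first move that leaves $i$. Let $T'\ge2$ be the return time. We claim that

$$\mathbb P(T'\in\{t,t+1\})\ge h\,\mathbb P(T'\ge t)\quad\text{for all }t\ge2.\tag{4}$$

There are three cases, according to the height after the first move.

*Case 1: it lies above all marked heights.* Then $T'=S$, and (3) applies.

*Case 2: it lies between consecutive marked heights at distance $\ell$.* Here $2\le\ell\le K$. Put $s=\max\{1,t-\ell+1\}<t$. Condition on $T'>s$ and on the state at time $s$. Let $y\in[1,\ell-1]$ be the distance to the endpoint from which the height is moving away.

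A single reversal can bring the height to that endpoint after any of $y,y+2,\dots,2\ell-2-y$ moves, without touching the other endpoint. This list contains $t-s$ or $t-s+1$. Indeed, either $t-s=\ell-1$, or $s=y=1$ and $t-s<\ell-1$. The corresponding path has probability at least $\kappa\theta^\ell\ge h$.

*Case 3: it lies below the lowest marked height $\ell$.* Here $i\ne o$ and $1\le\ell\le K$.

First consider the chain started at height $0$. Let $T_0$ be its hitting time of $i$, and let $I(u)=\mathbb P(x_u=0,\,T_0>u)$. Waiting at height $0$ shows that $I(u)\ge(1-\kappa/4)^kI(u-k)$. Decomposing by the last time at height $0$ and using (3), we obtain

$$\mathbb P(T_0>u)\le I(u)\Big(1+\frac\kappa4\sum_{k\ge1}\frac{(1-\kappa/2)^{k-1}}{(1-\kappa/4)^k}\Big)=2I(u).$$

Let $\nu_a$ be the probability that a new route has lowest marked height $a$. Then $\sum_{a=1}^K\nu_a\ge p_i$. Hence, for $u\ge K$,

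$$\mathbb P(T_0=u)\ge\sum_{a=1}^KI(u-a)\,\frac\kappa8\,\nu_a\theta^{a-1}\ge h\,\mathbb P(T_0\ge u).$$

By the strong Markov property, (4) holds on the event that height $0$ is reached by time $t-2K$.

On the complementary event, let $s$ be the first time at or after $\max\{1,t-2K\}$ at which the last move was downward. If $t\le2K+1$, then $s=1$ and the height at time $s$ is $\ell-1$. Otherwise $T'\ge t$ implies $s<T'$, and $s<T'$ implies $s\le t-K$. In either situation, when $s<T'$ the route is unchanged at time $s$, and the height $x<\ell$ at that time satisfies $\ell-x\le t-s\le2K$.

A single reversal at a positive height reaches $\ell$ after any of $\ell-x,\ell-x+2,\dots,\ell+x-2$ moves. Descending to $0$, waiting, and restarting on the same route reaches $\ell$ after any number of moves that is at least $\ell+x$. So $T'\in\{t,t+1\}$ has conditional probability at least $(\kappa/8)\theta^{2K}\ge h$. This proves (4).

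*From moves to time steps.* Let $T$ be the return time in time steps. Clearly $\mathbb P(T=1)\ge1/2$. For $t\ge2$, condition on a first step that leaves $i$. Let $Z-2$ be binomial with parameters $t-2$ and $1/2$, independent of $T'$. Then

$$\mathbb P(T=t)=\tfrac12\mathbb P(T'=Z),\qquad\mathbb P(T\ge t)=\mathbb P(T'\ge Z).$$

For $t=2$ we have $\mathbb P(T'=2)\ge\kappa/8\ge h$.

For $t\ge3$, consider the values $k\le2+(t-2)/2$. They satisfy $\mathbb P(Z=k)\le2\mathbb P(Z=k+1)$. They also contribute at least half of $\mathbb P(T'\ge Z)$, because $\mathbb P(T'\ge k)$ is nonincreasing. Multiplying (4) at $k$ by $\mathbb P(Z=k)$ and summing over these values gives $3\mathbb P(T'=Z)\ge\frac h2\mathbb P(T'\ge Z)$.

Thus (2) holds with rate $h/12\ge\Lambda p_i\theta^{2d_i}/49152$. ∎

### B. Choosing the routes

Lemma 9 loses a factor exponential in the distance from the depot. We recover it by giving distant sweeps exponentially more weight, which is affordable because they are exponentially rare in a covering patrol.

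*Proof of Theorem 6(i) with $\alpha=10^{-6}$.* Let $Y$ cover at rates $\lambda$, and choose $o$ with $\lambda_o=\Lambda$. The nodes visited by $Y$ at times $0,\dots,B-1$ lie on a walk of length at most $B$. Use that walk as the sweep of a route. If there are no such visits, use the route that stays at $o$.

Let $A=\min\{a\ge0:Y_{-a}=o\}$. Since $\mathbb P(A\ge u)\le(1-\Lambda)^u$ and $\theta^2\ge1-\Lambda/2$, we have

$$\mathbb E\,\theta^{-2A}\le\sum_{u\ge0}\Lambda\Big(\frac{1-\Lambda}{1-\Lambda/2}\Big)^u\le2.$$

Let $\nu$ be the law of the route after reweighting $Y$ by $\theta^{-2A}/\mathbb E\,\theta^{-2A}$. Before reweighting, node $i$ is visited in the window with probability at least $1-e^{-\lambda_i/\Lambda}\ge\lambda_i/(2\Lambda)$. On that event $d_i\le A+B$. Therefore

$$p_i\theta^{2d_i}\ge\frac12\,\theta^{2B}\,\frac{\lambda_i}{2\Lambda}\ge\frac{\lambda_i}{16\Lambda}.\tag{5}$$

Lemma 9 now gives the rates $\lambda/800000$. ∎

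*Proof of Theorem 6(iii).* We use the ellipsoid method with approximate separation, as in [18]. Choose $o$ with $\pi_o=\pi_{\max}$. For each power $\Lambda$ of $1/2$ in $[1/(2nD),1]$, put $q_i=\theta^{-2d_i}\pi_i/(16\pi_{\max})$ and consider the system

$$y\ge0,\qquad\sum_iq_iy_i\ge1,\qquad\sum_{i\in\omega}y_i\le\tfrac15\ \text{ for every sweep }\omega.$$

At a query $y$ that satisfies the first two conditions, apply Lemma 2 from every starting node. Abandon this $\Lambda$ if no violated sweep constraint is found.

Suppose that $\Lambda\le\Lambda^*$. By (5), some distribution of sweeps has $p_i\ge q_i$ for all $i$. Hence some sweep has prize at least $1$, and Lemma 2 finds one with prize at least $1/4$. So this $\Lambda$ is not abandoned.

Whenever $\Lambda$ is not abandoned, the ellipsoid method proves infeasibility using polynomially many sweeps. By linear programming duality, we can then compute a distribution on these sweeps with $p_i\ge q_i/5$ for all $i$. The largest successful $\Lambda$ is at least $\Lambda^*/2$. For this value, Lemma 9 gives the rates $\rho^*\pi/(8\cdot10^6)$. ∎

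## IV. Guarding with a vanishing loss

The next lemma completes the proof of Theorem 6, once $C$ is large enough that $C\epsilon_0^{1/4}\ge1$.

**Lemma 10** (Small diameter). *There is a universal $\epsilon_0>0$ such that the following holds. If some patrol covers at rates $\lambda$ and $\epsilon=\Lambda D\le\epsilon_0$, then a finite lifted chain generates an overt patrol that guards at rates $(1-O(\epsilon^{1/4}))\lambda$.*

*Proof.* Fix a depot $o$ and a shortest path to $o$ from each point of the subdivided graph. These paths have length at most $2D$.

Let $Y$ be the covering patrol, and let $F_i=\min\{t\ge0:Y_t=i\}$. A *random tour* starts at $o$ and visits the nodes in increasing order of $F_i$ along shortest paths. It first meets $i$ at some time $a_i\le D+F_i$. Set

$$\kappa=\epsilon^{1/4}/D,\qquad M=\lceil D\epsilon^{-3/8}\rceil,\qquad\eta=\kappa\Lambda M/D.$$

The robot stores its last $M+1$ positions and a *plan*, which is a finite walk after which it stands still. At time $s$, before stepping from $z_s$ to $z_{s+1}$, it may replace its plan by one of the following.

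(a) With probability $\kappa$: go to $o$, stay there until time $s+2D+U$, and follow a new random tour. Here $U$ is independent and uniform on $\{1,\dots,D\}$.

(b) With probability $\eta$ for each $w\in\{0,\dots,M\}$: wait $w$ steps and go to $o$.

(c) With probability $\eta+\Lambda\mathbf 1_{\{w\le1\}}$ for each $w\in\{0,\dots,M\}$: wait $w$ steps and retrace $z_{s-1},\dots,z_{s-M}$.

It keeps its plan with probability $\theta=1-\kappa-2(M+1)\eta-2\Lambda$. Note that $1-\theta=\kappa(1+O(\epsilon^{1/4}))$. For small $\epsilon_0$ we therefore have $\theta>0$ and $\eta\ge\Lambda(1-\theta)$. The chain is finite and can reach every node from every state, so Lemma 8(i) applies to any stationary version.

Suppose that $z_0=i$. Option (c) with $w=1$ gives $\mathbb P(T=1)\ge\Lambda$. For $t\ge2$, condition also on the decision at time $0$. We bound two disjoint contributions to $\mathbb P(T=t)$.

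*Returns by retracing.* Let $t\le M$. Let $b\le\infty$ be the next time at which the current plan meets $i$. Suppose that the only change of plan at times $1,\dots,t-1$ is of type (c), at a time $s\le\min\{b-1,t/2\}$, with $w=t-2s$. Then $T=t$.

If $b>\lfloor t/2\rfloor$, the choice $s=\lfloor t/2\rfloor$ has probability at least $\Lambda\theta^t$. Otherwise the available choices have total probability at least $(b-1)\eta\theta^t$. In that case $T\ge t$ requires a change before time $b$, so $\mathbb P(T\ge t)\le(b-1)(1-\theta)$. In both cases the contribution is at least

$$\Lambda\theta^t\,\mathbb P(T\ge t).\tag{6}$$

*Returns by a new plan.* By the covering property, we can couple $F_i$ with a variable $G\ge F_i$ such that $\mathbb P(G=k)=\lambda_i(1-\lambda_i)^k$ for $k\ge0$. Define

$$q(u)=\mathbb P(2D+U+a_i=u,\ 4D+G\le M).$$

Since $2D+U+a_i\le4D+G$, the function $q$ is supported in $(2D,M]$. Since $U$ is independent and uniform, $q(u)\le\mathbb P(G<M)/D\le\eta/\kappa$.

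Fix $1\le u<t$ with $q(u)>0$. Condition on any history up to the arrival at $z_{t-u}$ for which $T>t-u$. There are two possibilities.

- The path from $z_{t-u}$ to $o$ meets $i$, say after $k$ steps. Then option (b) with $w=u-k$, followed by no further change, gives $T=t$. This has probability $\eta\theta^{u-1}\ge\kappa\theta^uq(u)$.
- The path avoids $i$. Then option (a), followed by no further change, gives $T=t$ with probability at least $\kappa\theta^uq(u)$.

Different values of $u$ give different times of the last change, and $\mathbb P(T>t-u)\ge\mathbb P(T\ge t)$. With $m=\min\{t,M+1\}$, this contribution is therefore at least $\mathbb P(T\ge t)$ times

$$\kappa\sum_{u<t}\theta^uq(u)\ \ge\ \kappa\,\mathbb E\big[\theta^{4D+G};\,4D+G<m\big]\ \ge\ \kappa\,\mathbb E\,\theta^{4D+G}-\lambda_i\theta^m.\tag{7}$$

The last step uses $\mathbb P(G=k)\le\lambda_i$ and $\kappa\le1-\theta$.

For $t\le M$, the contribution (6) makes up the deficit $\lambda_i\theta^m$ in (7). For $t>M$, the deficit is at most $\lambda_i\theta^M$. Hence (2) holds with rate

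$$\lambda_i\Big(\frac{\kappa\,\theta^{4D}}{1-\theta+\Lambda}-\theta^M\Big).$$

Finally, $\theta^{4D}=1-O(\epsilon^{1/4})$, $\Lambda/\kappa=\epsilon^{3/4}$ and $\theta^M\le\exp(-\epsilon^{-1/8})=O(\epsilon^{1/4})$. ∎

## V. Geometric return times at nearly the tour length

We first construct a walk on a cycle whose return probability is exactly constant over a long horizon. It makes occasional jumps that the robot cannot follow instantly. We then give the robot time to catch up after each jump.

### A. A walk with constant return probability

Assume that $L\ge80$, and put $H=\lfloor L/40\rfloor$. A step of type $(y,\varepsilon)$ sends the state $(x,\sigma)\in\mathbb Z_L\times\{\pm1\}$ to $(x+\sigma y,\varepsilon\sigma)$. The steps are independent, with the following types:

- the *turns* $(0,-1)$ and $(-1,-1)$, each with probability $1/L$;
- the *jumps* $(1-k,+1)$, for $2\le k\le H$, with probabilities $J_k$;
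- the *straight* step $(1,+1)$, with probability $\theta=1-2/L-\sum_kJ_k$.

**Lemma 11** (Constant return probability). *There are $J_2,\dots,J_H\in[0,4/L^2]$ such that $\mathbb P(x_t=x_0)=1/L$ for all $1\le t\le H$ and every initial state.*

*Proof.* By symmetry, start at $(0,+1)$. The case $t=1$ is immediate, so let $2\le t\le H$. For every $J$ in the stated box, $1-\theta\le3/L$ and $\theta^H\ge37/40$.

Straight steps alone do not return to $0$. A single turn $(y,-1)$ at step $s$ ends at $2s+y-1-t$, which vanishes for exactly one pair $(s,y)$. A single jump ends at $t-k$. Thus

$$\mathbb P(x_t=0)=\theta^{t-1}(1/L+tJ_t)+R_t,\tag{8}$$

where $R_t$ accounts for sequences with at least two nonstraight steps. We claim that

$$R_t\le(1-\theta^{t-1})/L.\tag{9}$$

For $t=2$, enumeration gives $R_2=(2/L+J_2)/L$, which satisfies (9).

For $t\ge3$, delete the last nonstraight step. What remains is a sequence of length $t-1$ that is not entirely straight, and such sequences have total probability $1-\theta^{t-1}$. Each can be completed to a returning sequence by at most one turn, since the values $2s+y$ are distinct modulo $L$. It can be completed by at most $t$ jumps.

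Some sequences have no completion by a turn. Consider those whose only nonstraight step is a turn. Extended by one straight step, they end at $-t,\dots,t-3$, once each. A later turn increases the endpoint by between $1$ and $2t$. So the $t-2$ sequences with nonnegative endpoints have no such completion. Each has probability $\theta^{t-2}/L$, and therefore

$$R_t\le\Big(\frac1L+\frac{4t}{L^2}\Big)(1-\theta^{t-1})-\frac{(t-2)\theta^{t-2}}{L^2}.$$

Since $4t(1-\theta^{t-1})\le3t/10\le\frac{37}{40}(t-2)$, inequality (9) follows.

Now consider the continuous map

$$J\longmapsto\Big(\frac{(1-\theta^{t-1})/L-R_t}{t\,\theta^{t-1}}\Big)_{2\le t\le H}.$$

Its coordinates are nonnegative by (9), and they are at most $\frac{40}{37}\cdot\frac3{L^2}<\frac4{L^2}$. By Brouwer's theorem it has a fixed point in the box. At that point (8) equals $1/L$. ∎

### B. Proof of Theorem 7

If $L<10^4D$, apply Theorem 6(ii) to the repeated tour. The mean return time is at most $10^6L=O(D)$, which suffices because $L\ge2D$.

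Assume now that $L\ge10^4D$. Put

$$\kappa=\frac{100\log(L/D)}L,\qquad\delta=2\kappa D<\frac15.$$

Modify the walk of Lemma 11 as follows: with probability $\kappa$, a step is replaced by a *reset* to a uniformly random state. The position is uniform at all times after a reset, so we still have $\mathbb P(x_t=x_0)=1/L$ for $1\le t\le H$. Call jumps and resets *long* steps.

Identify $\mathbb Z_L$ with a shortest tour, and assign to each node one position at which the tour meets it. A *pass* of $i$ is a time $t$ at which $x_t$ is that position. The pass is *hidden* if one of the steps $t-D+1,\dots,t$ is long. Otherwise it is a visit.

This defines a patrol generated by a finite lifted chain. Indeed, two visits separated by a long step are more than $D$ apart in time. Between any other two visits, the position moves along the tour at speed at most one.

*Short return times.* Fix $i$. Consider two initial conditions: a visit to $i$ at time $0$, or a reset at step $1$. In both cases the passes of $i$ at times $1,\dots,H$ are independent with probability $1/L$. This holds because, by the Markov property, any $k$ of them occur together with probability $L^{-k}$.

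Let $1\le s\le t\le H$, with $s\ge2$ under the second initial condition. Then

$$\mathbb P(\text{pass at }t,\ \text{step }s\text{ is long})\le\frac{\kappa+\sum_kJ_k}L+\frac4{L^2}\le\frac{2\kappa}L.$$

The first term covers sequences containing a reset, for which $x_t$ is uniform given the step types. The second covers sequences without a reset: given the other steps, at most one jump at step $s$ produces the pass.

So a hidden pass at $t$ has probability at most $\delta/L$, except possibly at the first $D$ times under the second initial condition. Let $T$ be the time of the next visit, and put $q=(1-1/L)^{t-1}\ge39/40$. For $t\le H$, with $t>D$ under the second initial condition, we obtain

$$\mathbb P(T=t)\ge\frac{q-\delta}L,\qquad q\le\mathbb P(T\ge t)\le q+\frac DL+\frac\delta{40}\le q+\frac\delta{20}.$$

It follows that

$$\mathbb P(T=t)\ge\frac{1-2\delta}L\,\mathbb P(T\ge t),\qquad\mathbb P(T\ge t)\ge\frac{39}{40}.\tag{10}$$

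*Long return times.* Start from a visit and let $t>H$. Let $\mathcal R_s$ be the event that the first reset among steps $t-H+1,\dots,t-D$ occurs at $s$. Let $\mathcal N$ be the event that there is no reset among them. Since $H-D\ge L/100$, we have $\mathbb P(\mathcal N)\le D/L$.

Conditional on $\mathcal R_s\cap\{T\ge s\}$, the bounds (10) apply, because $D<t-s+1\le H$. Hence

$$\mathbb P(T=t)\ge\frac{1-2\delta}L\,\mathbb P(T\ge t,\ \mathcal N^c).$$

The event $\{T\ge s\}$ depends only on the steps before $s$. Therefore

$$\mathbb P(T\ge s\mid\mathcal R_s)=\mathbb P(T\ge s\mid\mathcal N)\ge\mathbb P(T\ge t\mid\mathcal N).$$

Together with the second bound in (10), this gives $\mathbb P(T\ge t)\ge\frac{39}{40}\mathbb P(T\ge t\mid\mathcal N)$. Thus $\mathbb P(T\ge t,\mathcal N)\le(2D/L)\,\mathbb P(T\ge t)$.

We have proved (2) at every node with rate $(1-2\delta)(1-2D/L)/L$. Its reciprocal is $L+O(D\log(L/D))$, and Lemma 8 completes the proof. ∎

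## VI. Application to robotic surveillance

### A. The intruder who watches one node

An attack lasts $\tau$ steps and is captured if the node is visited during that time. The intruder knows the law of the patrol, sees all visits to his chosen node, and may wait arbitrarily long. The guaranteed capture probability at node $i$ is

$$c_i(\tau)=\operatorname*{ess\,inf}\ \mathbb P\big(X_t=i\text{ for some }1\le t\le\tau\mid\mathcal F^i_0\big).$$

For a first-order chain this equals $\inf_s\mathbb P(T_{ii}\le s+\tau\mid T_{ii}>s)$, which is the criterion of [1] with unlimited patience. In [1] the attacked node is random. Here, as in [7], the intruder chooses it. Given priorities $\pi$, we define the payoff

$$g(\tau)=\min_i\frac{\pi_{\max}}{\pi_i}\,c_i(\tau).$$

**Theorem 12** (Optimal capture probability on undirected graphs).

*(i) Every patrol satisfies $g(\tau)\le\min\{1,\tau\Lambda^*\}$.*

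*(ii) A single overt patrol satisfies $g(\tau)\ge1-e^{-\alpha\tau\Lambda^*}$ for all $\tau$, with $\alpha$ as in Theorem 6 for $\Lambda=\Lambda^*$. The patrol computed in Theorem 6(iii) does so with $\alpha=10^{-7}$.*

*(iii) For uniform $\pi$, we have $1/L\le\Lambda^*\le6/L$.*

Thus the computed patrol is within a constant factor of optimal for all $\tau$ simultaneously. If $\Lambda^*D\to0$ and $\Lambda^*\tau\to0$, the optimal payoff is $(1-o(1))\tau\Lambda^*$. For uniform priorities it is $\Theta(\min\{1,\tau/L\})$ on every connected undirected graph.

*Proof.* Regarding (i), let $p=c_i(\tau)$, and let $v(u)$ be the probability of no visit to $i$ in $u$ consecutive steps. Then $v(k\tau)\le(1-p)^k$. By stationarity,

$$v(u)-v(u+1)=\mathbb P(X_0=i,\ X_1\ne i,\dots,X_u\ne i).$$

The right side is nonincreasing in $u$, so $v$ is convex. Hence, for $0\le j\le\tau$,

$$v(k\tau+j)\le(1-p)^k(1-pj/\tau)\le(1-p/\tau)^{k\tau+j}.$$

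If $g(\tau)>0$, the patrol therefore covers at rates $g(\tau)\pi/(\tau\pi_{\max})$. This gives $g(\tau)\le\tau\Lambda^*$. The bound $g(\tau)\le1$ follows from a node of largest priority.

Regarding (ii), guarding at rates $\alpha\rho^*\pi$ gives $c_i(\tau)\ge1-e^{-\alpha\tau\rho^*\pi_i}$. By concavity this is at least $(\pi_i/\pi_{\max})(1-e^{-\alpha\tau\Lambda^*})$.

Regarding (iii), only the upper bound remains. Take a patrol that covers every node at rate $\Lambda^*$, and a window of $\lceil1/\Lambda^*\rceil$ consecutive times. Each node is visited in the window with probability greater than $1/2$. The distances between consecutive visits in the window sum to at most $1/\Lambda^*$. Any two nodes are both visited with positive probability, so $D\le1/\Lambda^*$.

Let $n_k$ be the number of components of the graph that joins $i$ and $j$ when $d_{ij}<k$. A minimum spanning tree has weight $W=\sum_{k=1}^D(n_k-1)$. The number of consecutive visits at distance at least $k$ is at least the number of these components visited, minus one. Summing over $k$ and taking expectations gives

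$$\frac1{\Lambda^*}\ge\sum_{k=1}^D\Big(\frac{n_k}2-1\Big)=\frac{W-D}2.$$

Hence $L\le2W\le6/\Lambda^*$. ∎

**Examples 13** (Unit travel times and uniform priorities).

(i) On a Hamiltonian graph $\Lambda^*=1/n$, since at most one node is visited per step. If $D=o(n)$ and $\tau=o(n)$, an overt patrol captures with probability $(1-o(1))\tau/n$. Asymptotically, this is the value against an intruder who observes nothing [8].

(ii) On a square grid with $n$ nodes and even side length, Theorem 7 gives exactly geometric return times with common mean $n+O(\sqrt n\log n)$. No Bernoulli patrol has a common mean below $n$.

(iii) On a star with $k$ leaves $\Lambda^*=1/(2k)$, by the following argument. The tour gives the lower bound. A window of $u$ steps contains at most $\lceil u/2\rceil$ distinct leaves, and taking $u=2$ gives $\Lambda^*\le1-\sqrt{1-1/k}$. More precisely, then, the equality holds up to a factor $1+O(1/k)$. For $\tau=1$ the optimal overt capture probability is therefore $(1+o(1))/(2k)$. The Markovian value in [7, Proposition 1], where this duration is written $m=2$, is asymptotic to $1/(4k)$.

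### B. Memory and symmetry are needed

**Proposition 14** (Two obstructions). *Assume unit travel times and self-loops.*

*(i) Every irreducible first-order chain on the path with $n$ nodes has $\min_ic_i(\tau)\le4\tau/(n-1)^2$.*

*(ii) On the directed cycle with $n$ nodes, every patrol that guards all nodes at rate $\lambda$ has $\lambda=O(n^{-3/2})$.*

In comparison, a lifted chain on the path captures with probability $\Omega(\min\{1,\tau/n\})$, and the directed cycle can be covered at rate $1/n$.

*Proof.* Regarding (i), the chain is reversible. After reflecting the path if necessary, its stationary law gives mass at least $1/2$ to the nodes at distance at least $(n-1)/2$ from node $1$. The function $f(j)=j-1$ then has Dirichlet form at most $1/2$ and squared norm at least $(n-1)^2/8$. So the chain killed at node $1$ has spectral radius at least $1-4/(n-1)^2$. It cannot cover node $1$ at a rate above $4/(n-1)^2$. By the proof of Theorem 12(i), it covers that node at rate $c_1(\tau)/\tau$.

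Regarding (ii), put $k=\lfloor n/2\rfloor$. Let $\mathcal E_i$ be the event that $i$ is visited both in $(-k,0]$ and in $[1,k]$. Guarding gives $\mathbb P(\mathcal E_i)\ge(1-(1-\lambda)^k)^2$. Since $d_{ij}+d_{ji}=n$ for $j\ne i$, no other node is visited between two visits to $i$ that are fewer than $n$ steps apart. The events $\mathcal E_i$ are therefore disjoint. Hence $1-(1-\lambda)^k\le n^{-1/2}$, and the claim follows. ∎

## VII. Conclusion

On an undirected graph, a robot with memory that may pause and turn around can convert a covering guarantee into one that holds after every history observed at a single node. The loss is at most a constant factor, and it vanishes when the diameter is small compared with the revisit times. With unobserved passage, the entropy bound (1) is attained exactly at these rates.

Several questions remain. We do not know the best constant in Theorem 6, or whether the logarithm in Theorem 7 can be removed. We also do not know whether the constant-factor conversion holds for teams of robots, or whether the loss of order $\sqrt n$ in Proposition 14(ii) is the worst possible on directed graphs.

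## References

[1] X. Duan, M. George, and F. Bullo. Markov chains with maximum return time entropy for robotic surveillance. arXiv:1803.07705, 2018.

[2] X. Duan and F. Bullo. Markov chain-based stochastic strategies for robotic surveillance. arXiv:2008.09050, 2020.

[3] Y. John, G. Díaz-García, J. R. Marden, and F. Bullo. Deceptive stochastic patrolling via Markov chain lifting. arXiv:2610.10903, 2026.

[4] N. Basilico and S. Carpin. Balancing unpredictability and coverage in adversarial patrolling settings. *Workshop on the Algorithmic Foundations of Robotics*, 2018.

[5] A. B. Asghar and S. L. Smith. Stochastic patrolling in adversarial settings. *American Control Conference*, 2016.

[6] H.-T. Yang, T.-K. Weng, T.-Y. Chang, K. S. Liu, S. Lin, J. Gao, and S.-Y. Tsai. Patrol security game: Defending against adversary with freedom in attack timing, location, and duration. arXiv:2410.15600, 2024.

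[7] S. Alpern and S. Katsikas. The uniformed patroller game. arXiv:1908.01859, 2019.

[8] S. Alpern, A. Morton, and K. Papadaki. Patrolling games. *Operations Research*, 59(5), 2011.

[9] K. Y. Lin. Optimal patrol of a perimeter. arXiv:1905.03600, 2019.

[10] S. Alamdari, E. Fata, and S. L. Smith. Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations. *International Journal of Robotics Research*, 33(1), 2014.

[11] P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10(3), 2000.

[12] F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. *ACM Symposium on Theory of Computing*, 1999.

[13] D. Kempe, L. J. Schulman, and O. Tamuz. Quasi-regular sequences and optimal schedules for security games. arXiv:1611.07169, 2016.

[14] Y. Ogata. On Lewis' simulation method for point processes. *IEEE Transactions on Information Theory*, 27(1), 1981.

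[15] O. Angel, A. E. Holroyd, J. Martin, D. B. Wilson, and P. Winkler. Avoidance coupling. *Electronic Communications in Probability*, 18, 2013.

[16] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[17] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37(2), 2007.

[18] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.
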